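# A Lower Bound for Efficient Solutions with Bounded Trade-offs under Generalized Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Huang and Pardalos derived efficiency conditions for multiobjective fractional programs from the fact that a ratio satisfies a convexity inequality up to a positive scale function $\alpha$. We show that an algorithmic property of convex/concave ratios is lost in this abstraction. A feasible point is called $(M,\varepsilon)$-efficient if no feasible alternative gains in total more than $M$ times what it loses, plus $\varepsilon$. For normalized problems on a compact convex set whose objectives are convex/concave ratios with denominators in $[1,\kappa]$, the bound $M=\kappa^2$ is reached with a number of first-order queries that is logarithmic in $1/\varepsilon$. If the objectives only satisfy the scaled inequality with $\alpha\in[1/\kappa,\kappa]$, no finite $M$ has this property. For every $\kappa>1$ and every $M$, each randomized algorithm needs a positive power of $1/\varepsilon$ queries, on problems whose numbers of variables and objectives are polylogarithmic in $1/\varepsilon$. For $1<\kappa^4\leqslant M\leqslant2$, the best exponent has the exact order $\ln\kappa/\ln M$.

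**Key words:** $(F,\alpha,\rho,d)$-convex functions, lower bound, multiobjective fractional programming, oracle complexity, proper efficiency

## 1. Introduction

Generalized convexity is used to carry results from convex programming over to larger classes of problems, and fractional programming is one of its main applications. Liang, Huang and Pardalos [11] showed that $(F,\alpha,\rho,d)$-convexity passes from a numerator and a negated denominator to their ratio. They deduced that a Kuhn–Tucker point with strictly positive multipliers $\tau_i$ is efficient, and they obtained duality theorems for three duals. These results give no control of the ratios $\tau_i/\tau_j$, which measure the trade-offs among the objectives. We ask whether their hypotheses allow a solution with bounded trade-offs to be computed at the cost familiar from convex programming.

We study the problem

$$\text{(MP)}\qquad \min\ r(x)=(r_1(x),\dots,r_p(x))^T\qquad\text{s.t.}\quad x\in S,$$

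where $S$ is a nonempty compact convex subset of an open convex set $X\subset R^n$, and each $r_i$ is continuously differentiable on $X$. We call (MP) *normalized* if $X$ has diameter at most 1 and $\|\nabla r_i\|\leqslant1$ on $X$.

DEFINITION 1.1. Let $\kappa\geqslant1$. The function $r_i$ is *$\kappa$-convex* if, for all $x,u\in X$, there is $\alpha_i(x,u)\in[1/\kappa,\kappa]$ such that

$$r_i(x)-r_i(u)\geqslant\alpha_i(x,u)\nabla r_i(u)^T(x-u).\tag{1}$$

The problem (MP) is $\kappa$-convex if all its objectives are.

This is $(F,\alpha,\rho,d)$-convexity with $F(x,u;v)=v^T(x-u)$, $\rho=0$ and a bounded scale function. It is also a case of the $v$-invexity of Jeyakumar and Mond [9]. A normalized $\kappa$-convex problem satisfies the convexity hypotheses of [11, Corollaries 2.1 and 3.1]: add constants to the objectives, take denominators equal to 1, and use the constraint $\operatorname{dist}^2(x,S)\leqslant0$.

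The basic example is $r_i=f_i/g_i$, where $f_i\geqslant0$ is convex and $g_i$ is concave with $1\leqslant g_i\leqslant\kappa$. By [11, Lemma 2.1], it satisfies (1) with $\alpha_i(x,u)=g_i(u)/g_i(x)$.

For $M\geqslant1$ and $y\in R^p$, put

$$H_M(y)=\sum_{i=1}^p\max\{y_i,My_i\}=\max_{\tau\in[1,M]^p}\tau^Ty.$$

This function is sublinear and nondecreasing in each coordinate.

DEFINITION 1.2. A point $u\in S$ is *$(M,\varepsilon)$-efficient* if $H_M(r(x)-r(u))\geqslant-\varepsilon$ for every $x\in S$.

In other words, the total gain in moving from $u$ to $x$ is at most $M$ times the total loss, plus $\varepsilon$. A point is properly efficient in the sense of Geoffrion [7] exactly when it is $(M,0)$-efficient for some $M$. Such points exist for every $M\geqslant1$, since a minimizer of $\sum_i r_i$ is $(1,0)$-efficient.

We use the oracle model of Nemirovski and Yudin [14]. An algorithm knows $X,S,p,\kappa,M$ and $\varepsilon\in(0,1)$. A *query* at $x\in X$ returns the values and gradients of all the objectives at $x$, and only queries are counted.

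DEFINITION 1.3. Let $e(\kappa,M)$ be the infimum of the numbers $e>0$ with the following property. For some constant $C$, a randomized algorithm finds an $(M,\varepsilon)$-efficient point of every normalized $\kappa$-convex problem, for every $\varepsilon\in(0,1)$, with probability at least $1/2$ and at most $C(np)^C\varepsilon^{-e}$ queries.

For the ratios above, with access to numerators and denominators, the corresponding exponent is zero as soon as $M\geqslant\kappa^2$. Our main result is that $e(\kappa,M)>0$ for **every** $\kappa>1$ and **every** $M$. More precisely, there is an absolute constant $c_0>0$ such that

$$\frac{c_0}{M^2}\,\frac{\ln\kappa}{\ln M}\ \leqslant\ e(\kappa,M)\ \leqslant\ 8\,\frac{\ln\kappa}{\ln M}\qquad(1<\kappa\leqslant2,\ M\geqslant\kappa^4).\tag{2}$$

The closest earlier work falls into three groups. First, for linear ratios on a polytope, Choo [5] proved that efficient points are properly efficient, and Yen and Phuong [17] reduced the problem to monotone variational inequalities. Their skew-symmetric structure, which also occurs in Fishburn's utility theory [6], underlies the bound $\kappa^2$ for ratios.

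Second, Martínez-Rubio [12] studied (1) for a single objective and obtained accelerated rates like those of convex minimization. Inequality (2) shows that the analogy with convexity fails when there are many objectives.

Third, lower bounds for finding stationary points were proved by Vavasis [16], Bubeck and Mikulincer [3], Carmon et al. [4], and Kornowski and Shamir [10]. They concern one prescribed nonconvex function. Here each objective is pseudoconvex, and the algorithm may choose the weights within an arbitrarily large factor. We know of no earlier lower bound that separates this task from its convex counterpart.

Our construction borrows several ideas. Random vectors that can only be learned in sequence are used as in [4]. The recursive storage of checkpoints goes back to Bennett [2]. Separated scales were used by Skopalik and Vöcking [15] to make local search hard in spite of a multiplicative tolerance. The trigonometric map in Section 3.3 is a snowflake embedding of the kind studied by Assouad [1].

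Section 2 contains efficiency conditions and upper bounds. The lower bound is proved in Section 3, and Section 4 states what remains open.

## 2. Efficiency Conditions and Upper Bounds

We begin with an extension of the quotient rule. Ratios correspond to $\Theta(x,\lambda)=f(x)-\lambda g(x)$.

LEMMA 2.1. *Let $\Theta:X\times R\to R$ be continuously differentiable, with $b\leqslant-\partial_\lambda\Theta\leqslant\kappa b$ for some $b>0$. Let $\lambda(x)$ be the unique root of $\Theta(x,\cdot)$. If $\Theta(\cdot,\lambda(u))$ is convex for each $u\in X$, then $\lambda(\cdot)$ is $\kappa$-convex.*

*Proof.* By the implicit function theorem, $\lambda(\cdot)$ is continuously differentiable and $\nabla_x\Theta(u,\lambda(u))=g\nabla\lambda(u)$ for some $g\in[b,\kappa b]$. The mean value theorem and convexity give, for some $g'\in[b,\kappa b]$,

$$g'(\lambda(x)-\lambda(u))=\Theta(x,\lambda(u))\geqslant g\nabla\lambda(u)^T(x-u).$$

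Take $\alpha=g/g'$. □

Let $\psi(s)=\max\{s/\kappa,\kappa s\}$, which is sublinear. From (1) and from the two possible signs of $s$, we obtain

$$\nabla r_i(u)^T(x-u)\leqslant\psi(r_i(x)-r_i(u)),\qquad \tau\psi(s)\leqslant\kappa^{-1}\max\{s,\kappa^2Ms\}\quad(1\leqslant\tau\leqslant M).\tag{3}$$

The next lemma is a quantitative form of [11, Theorem 2.1] for our class. For convex constraints, the Kuhn–Tucker conditions imply (4) with $\varepsilon=0$.

LEMMA 2.2. *Let (MP) be $\kappa$-convex. If $u\in S$ and $\tau\in[1,M]^p$ satisfy*

$$\sum_{i=1}^p\tau_i\nabla r_i(u)^T(x-u)\geqslant-\varepsilon\quad\text{for all }x\in S,\tag{4}$$

*then $u$ is $(\kappa^2M,\kappa\varepsilon)$-efficient.*

*Proof.* By (3), the left side of (4) is at most $\kappa^{-1}H_{\kappa^2M}(r(x)-r(u))$. □

All our algorithms use the classical center of gravity method in the following form.

LEMMA 2.3. *Let $S$ have diameter at most 1 and let $0<\zeta<1$. Given access to a map $v:S\to R^n$, one can evaluate it at $T=O(n\ln(2/\zeta))$ points $z_j\in S$ so that each $x\in S$ satisfies $v(z_j)^T(x-z_j)\geqslant-\zeta\|v(z_j)\|$ for some $j$.*

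*Proof.* Work in the affine hull of $S$. Put $S_1=S$, and let $z_j$ be the centroid of $S_j$. If $v(z_j)$ is orthogonal to $S-S$, the conclusion already holds. Otherwise put $S_{j+1}=\{x\in S_j:v(z_j)^T(x-z_j)\leqslant0\}$.

By Grünbaum's theorem [8], a cut through the centroid retains at most $2/3$ of the volume. Stop when the volume is below $\zeta^n$ times that of $S$. For each $x\in S$, some point $x+\zeta(x'-x)$ with $x'\in S$ has then been cut off, which gives the inequality. □

The first theorem combines the structure found in [6, 17] with the accuracy certificates of [13]. It is included for comparison.

THEOREM 2.1. *Let (MP) be normalized and $r_i=f_i/g_i$, where $f_i\geqslant0$ is convex, $g_i$ is concave, both are differentiable, and $1\leqslant g_i\leqslant\kappa$. If a query also returns the values $g_i(x)$, then a $(\kappa^2,\varepsilon)$-efficient point can be found with $O(n\ln(2p\kappa/\varepsilon))$ queries.*

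*Proof.* The function $W(u,x)=\sum_i(g_i(u)f_i(x)-f_i(u)g_i(x))$ is concave in $u$ and convex in $x$. It satisfies $W(z,x)\geqslant v(z)^T(x-z)$, where $v=\sum_ig_i^2\nabla r_i$.

Apply Lemma 2.3 with $\zeta=\varepsilon/(p\kappa^2)$. By the minimax theorem, there is a probability vector $\pi$ such that $\sum_j\pi_jv(z_j)^T(x-z_j)\geqslant-\varepsilon$ on $S$. Finding it takes no further query. For $u=\sum_j\pi_jz_j$ and $x\in S$,

$$-\varepsilon\leqslant W(u,x)=\sum_ig_i(u)g_i(x)(r_i(x)-r_i(u))\leqslant H_{\kappa^2}(r(x)-r(u)).\qquad\square$$

THEOREM 2.2. *Let $\kappa>1$, $M\geqslant\kappa^4$ and $\Lambda=\lfloor\ln M/(4\ln\kappa)\rfloor$. An $(M,\varepsilon)$-efficient point of a normalized $\kappa$-convex problem can be found deterministically with*

$$O\big(\kappa^2\Lambda\,n\,(p/\varepsilon)^{1/\Lambda}\ln(2pM/\varepsilon)\big)$$

*queries.*

*Proof.* Fix $u\in S$, $\mu\geqslant1$ and $0<\varepsilon'\leqslant p$. For $z\in S$, put $v(z)=\sum_i\tau_i\nabla r_i(z)$, where $\tau_i=\kappa^2\mu$ if $r_i(z)>r_i(u)$ and $\tau_i=1$ otherwise. By (3) and the sublinearity of $\psi$,

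$$\begin{aligned}v(z)^T(x-z)&\leqslant\sum_i\tau_i\psi(r_i(x)-r_i(u))+\sum_i\tau_i\psi(r_i(u)-r_i(z))\\&\leqslant\kappa^{-1}H_{\kappa^4\mu}(r(x)-r(u))-\kappa H_\mu(r(z)-r(u)).\end{aligned}$$

Apply Lemma 2.3 with $\zeta=\varepsilon'/(2p\kappa^3\mu)$. Either some queried point $z$ satisfies

$$H_\mu(r(z)-r(u))<-\varepsilon'/(2\kappa^2),\tag{5}$$

or the preceding inequality shows that $u$ is $(\kappa^4\mu,\varepsilon')$-efficient.

Put $\varepsilon_j=p(\varepsilon/p)^{j/\Lambda}$. Every feasible point is $(1,\varepsilon_0)$-efficient. Suppose that $u_j$ is $(\kappa^{4j},\varepsilon_j)$-efficient. Starting at $u=u_j$, repeat the above test with $\mu=\kappa^{4j}$ and $\varepsilon'=\varepsilon_{j+1}$, and replace $u$ by $z$ whenever (5) holds.

After $k$ replacements, sublinearity gives

$$-\varepsilon_j\leqslant H_\mu(r(u)-r(u_j))\leqslant-k\varepsilon_{j+1}/(2\kappa^2).$$

Hence $k\leqslant2\kappa^2(p/\varepsilon)^{1/\Lambda}$, and the process ends at a $(\kappa^{4j+4},\varepsilon_{j+1})$-efficient point $u_{j+1}$. Return $u_\Lambda$. □

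The next theorem shows that weak efficiency causes no difficulty, and neither does a fixed number of objectives.

THEOREM 2.3. *Let (MP) be normalized and $\kappa$-convex.*

(I) *For any $y\in R^p$, the function $\max_i(r_i-y_i)$ can be minimized on $S$ within $\varepsilon$ with $O(n\ln(2\kappa/\varepsilon))$ queries.*

(II) *For fixed $p$, $\kappa$ and $M>1$, an $(M,\varepsilon)$-efficient point can be found with $O(n\ln^{p+2}(2/\varepsilon))$ queries.*

*Proof.* (I) Use Lemma 2.3 with $\zeta=\varepsilon/\kappa$ and $v(z)=\nabla r_i(z)$, where $i$ attains the maximum at $z$. By (1), applied with $x$ a minimizer, one of the queried points has the required accuracy.

(II) Put $\Lambda=\lceil\log_2(p/\varepsilon)\rceil$ and $\gamma=(M-1)/\Lambda$. Suppose that $u$ is $(\mu,\varepsilon')$-efficient, with $\mu+\gamma\leqslant M$. Let $y^*$ minimize $H_{\mu+\gamma}$ on $r(S)-r(u)$. Since $H_{\mu+\gamma}(y^*)\leqslant0$ and $H_\mu(y^*)\geqslant-\varepsilon'$, the positive entries of $y^*$ sum to at most $\varepsilon'/\gamma$. Thus $\|y^*\|_\infty\leqslant(1+M/\gamma)\varepsilon'$.

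Cover this box by a grid of mesh $\varepsilon'/(4pM)$, which has $O(\Lambda^p)$ points. For each grid point $y$, apply (I) to the vector $r(u)+y$ with accuracy equal to the mesh. One of the resulting points $u'$ satisfies $H_{\mu+\gamma}(r(u')-r(u))\leqslant H_{\mu+\gamma}(y^*)+\varepsilon'/2$. By sublinearity, the best of these points is $(\mu+\gamma,\varepsilon'/2)$-efficient. Perform $\Lambda$ such steps, starting from $(\mu,\varepsilon')=(1,p)$. □

## 3. The Lower Bound

THEOREM 3.1. *There is an absolute constant $c_0>0$ with the following property. Fix $1<\kappa\leqslant2$ and $M\geqslant\kappa$. For every sufficiently small $\varepsilon>0$, there is a finite family of normalized $\kappa$-convex problems, with infinitely differentiable objectives and common $X$, $S$ and $p$, such that:*

(I) *$n$ and $p$ are bounded by a polynomial in $\ln(1/\varepsilon)$ that depends only on $\kappa$ and $M$;*

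(II) *every randomized algorithm that makes at most $\varepsilon^{-c_0\ln\kappa/(M^2\ln M)}$ queries finds an $(M,\varepsilon)$-efficient point with probability less than $1/2$ on some member of the family.*

The proof has three steps. We first construct a function that descends steeply at all points that an algorithm can reach. We then combine copies of it so that the available trade-off exceeds $M$. Finally, we replace the resulting objectives by $\kappa$-convex ones.

### 3.1. A FUNCTION WITH HIDDEN KEYS

Let $m\geqslant1$ be an integer, and put $N=2^m$, $D=256m$ and $\theta=1/256$. We call $\langle a,z\rangle=a^Tz/D$ the *correlation* of $a,z\in R^D$. Fix *keys* $a_1,\dots,a_N\in\{-1,1\}^D$. The variable

$$x=(x_1,\dots,x_{2m})=(y_0,z_0,\dots,y_{m-1},z_{m-1})$$

consists of $2m$ *registers* in $R^D$. In this subsection, *the cube* is $[-1,1]^{2mD}$. Put

$$\sigma_k=16^{-k},\qquad Q_0(x)=\sum_{k=1}^{2m}\sigma_k\langle x_k,x_k\rangle.$$

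Fix nondecreasing $C^\infty$ functions $\beta,G:R\to[0,1]$ such that:

- $\beta=0$ on $(-\infty,1/4]$ and $\beta'\geqslant1$ on $[1/2,3/4]$;
- $G=0$ on $(-\infty,1/2]$, $G=1$ on $[3/4,\infty)$, and $G'\leqslant8$.

Bisect the interval $(0,N]$ repeatedly, down to intervals of length 1 at depth $m$. For an interval $I$ obtained in this way, let $a_I$ be the key indexed by its right endpoint, and let $I_0,I_1$ be its left and right halves. Note that $a_{I_1}=a_I$.

For $I$ of depth $j$, we define a function $\phi_I$ of a vector $w\in R^D$ and of the registers $y_j,z_j,\dots,y_{m-1},z_{m-1}$. At depth $m$, let $\phi_I(w)=-\langle a_I,w\rangle$. At depth $j<m$, write $\xi=\langle a_{I_0},y_j\rangle$ and $\xi'=\langle a_I,z_j\rangle$, and let

$$\phi_I=-\beta(\xi')\big(1+\langle a_I,w\rangle\big)-\beta(\xi)+\theta\Big[(1-G(\xi))\,\phi_{I_0}(y_j,\cdot)+G(\xi)\,\phi_{I_1}(z_j,\cdot)\Big].\tag{6}$$

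The dots stand for $y_{j+1},z_{j+1},\dots,y_{m-1},z_{m-1}$. Finally, set $\phi(x)=\phi_{(0,N]}(0,x)$.

LEMMA 3.1. *There is an absolute constant $K\geqslant1$ such that the following hold for all keys.*

(i) *$|\phi|\leqslant4$ on the cube. For $x\in(-2,2)^{2mD}$ and every $\Delta$,*

$$|\nabla\phi(x)^T\Delta|\leqslant K\|\Delta\|_\infty,\qquad|\Delta^T\nabla^2\phi(x)\Delta|\leqslant2KQ_0(\Delta).$$

(ii) *Let $x$ be in the cube, with $\langle a_N,x_2\rangle\leqslant3/4$. Then there are an index $k$ and a vector $\Delta$, supported on register $k$, such that $x+\Delta$ is in the cube and $\nabla\phi(x)^T\Delta\leqslant-\sigma_k/256$.*

(iii) *Let $0\leqslant J<N$, and let $\phi^J$ be obtained from $\phi$ by replacing $a_{J+2},\dots,a_N$ with zero. If every register of $x$ has correlation less than $1/4$ with each of $a_{J+1},\dots,a_N$, then $\phi=\phi^J$ near $x$.*

*Proof.* (i) When all arguments have entries in $[-1,1]$, induction gives $|\phi_I|\leqslant3+4\theta\leqslant4$.

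Expanding (6), we obtain

$$\phi=\sum_{j=0}^m\theta^j\sum_{I\text{ of depth }j}W_IT_I.$$

Here $W_I$ is the product of the $j$ factors $G$ or $1-G$ met on the way to $I$. The factor $T_I$ consists of the terms outside the brackets in (6), or is the linear term if $j=m$. It is a fixed smooth function of at most three correlations, which involve only $y_{j-1},z_{j-1},y_j,z_j$.

Let $d_j=\langle\Delta y_j,\Delta y_j\rangle^{1/2}+\langle\Delta z_j,\Delta z_j\rangle^{1/2}$, with $d_m=0$, and let $s_j=d_0+\dots+d_j$. Use primes for derivatives in the direction $\Delta$, and $C$ for absolute constants. The two factors introduced at depth $l$ are nonnegative and sum to 1. Their first and second derivatives are bounded by $Cd_l$ and $Cd_l^2$. Apply the product rule and sum over the last bisection first, then over the one before it, and so on. For the intervals of depth $j$, this gives

$$\sum_IW_I=1,\qquad\sum_I|W_I'|\leqslant Cs_j,\qquad\sum_I|W_I''|\leqslant Cs_j^2.$$

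Also $|T_I|\leqslant C$, $|T_I'|\leqslant Cs_j$ and $|T_I''|\leqslant Cs_j^2$. Hence $|\phi'|\leqslant C\sum_j\theta^js_j$ and $|\phi''|\leqslant C\sum_j\theta^js_j^2$.

The first estimate now follows from $s_j\leqslant2(j+1)\|\Delta\|_\infty$. For the second, write $\theta^{j/2}s_j=\sum_{l\leqslant j}\theta^{(j-l)/2}\,\theta^{l/2}d_l$. Young's convolution inequality gives

$$\sum_j\theta^js_j^2\leqslant(1-\sqrt\theta)^{-2}\sum_l\theta^ld_l^2\leqslant CQ_0(\Delta),$$

because $\theta^l\leqslant256\sigma_k$ for $k\in\{2l+1,2l+2\}$.

(ii) The function $\phi_I$ is affine in $w$, with linear part $-b_I\langle a_I,w\rangle$. Here $b_I=1$ at depth $m$, and $b_I=\beta(\xi')$ otherwise.

Let $I$ have depth $j$, and let all arguments have entries in $[-1,1]$. Call $\phi_I$ *stalled* if, for every $l\geqslant j$, each displacement of $y_l$ alone or $z_l$ alone within $[-1,1]^D$ has directional derivative greater than $-\theta^{l-j+1}/16$. We claim that a stalled $\phi_I$ has $b_I\geqslant1/4$, and also $\xi'>3/4$ if $j<m$.

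The claim is clear at depth $m$, and we proceed by induction on the length of $I$. The function (6) depends on $y_j,z_j$ only through $\xi,\xi'$, and

$$\begin{aligned}\partial_\xi\phi_I&=-\beta'(\xi)+\theta G'(\xi)(\phi_{I_1}-\phi_{I_0})-\theta(1-G(\xi))b_{I_0},\\ \partial_{\xi'}\phi_I&=-\beta'(\xi')(1+\langle a_I,w\rangle)-\theta G(\xi)b_{I_1}.\end{aligned}$$

The displacement of $y_j$ to $a_{I_0}$ has derivative $(1-\xi)\partial_\xi\phi_I$. If $1/2\leqslant\xi\leqslant3/4$, then $\partial_\xi\phi_I\leqslant-1+64\theta=-3/4$, so $\phi_I$ is not stalled.

If $\xi<1/2$, then $G(\xi)=G'(\xi)=0$. The derivatives of $\phi_I$ in the deeper registers are $\theta$ times those of $\phi_{I_0}$, so $\phi_{I_0}$ is stalled and $b_{I_0}\geqslant1/4$. Then $(1-\xi)\partial_\xi\phi_I\leqslant-\theta/8$, again a contradiction.

Therefore $\xi>3/4$ and $G(\xi)=1$. Now $\phi_{I_1}$ is stalled, so $\partial_{\xi'}\phi_I\leqslant-\theta/4$. The displacement of $z_j$ to $a_I$ shows that $\xi'>3/4$. Thus $b_I\geqslant\beta(3/4)\geqslant1/4$, which proves the claim.

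Under the hypothesis of (ii), $\phi$ is consequently not stalled. It remains to note that $\theta^{l+1}/16\geqslant\sigma_k/256$ for $k\in\{2l+1,2l+2\}$.

(iii) We show by induction on the length that the two versions of $\phi_I$ agree near $x$ whenever the left endpoint of $I$ is at most $J$. If the right endpoint is at most $J+1$, no replaced key occurs. Otherwise (6) applies, and $\beta(\xi')$ vanishes near $x$ in both versions.

If the midpoint of $I$ is at most $J$, then $\xi$ is unchanged and the induction hypothesis applies to both halves. If the midpoint exceeds $J$, then $\beta(\xi)=G(\xi)=0$ near $x$ in both versions. Only $\theta\phi_{I_0}$ remains, and the induction hypothesis applies to it. □

### 3.2. ACCUMULATION OF TRADE-OFFS

Fix $\kappa$ and $M$ as in Theorem 3.1, and put

$$\delta=\frac{\kappa-1}{12},\qquad\eta=\frac{\delta}{120KM},\qquad L=\left\lceil\frac{2048(M-1)}{\eta}\right\rceil.\tag{7}$$

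Take a Sylvester–Hadamard matrix of order in $(2m,4m]$ and retain $2m$ of its nonconstant columns. Let $\mathcal H$ be the resulting list of rows. For a uniformly random row $\chi$, the entries $\chi_1,\dots,\chi_{2m}\in\{-1,1\}$ have mean zero and are pairwise uncorrelated.

Let $\mathcal C=\{1,\dots,D\}\times\mathcal H$. The objectives are indexed by the leaves $i=(c_1,\dots,c_L)\in\mathcal C^L$ of a tree, so that $p=|\mathcal C|^L\leqslant(1024m^2)^L$. Write $c_l=(h_l,\chi^l)$ and $i|l=(c_1,\dots,c_l)$. The symbol $E$ denotes the mean over the leaves, and $\overline H=H_M/p$.

Each internal node $v\in\mathcal C^l$, $0\leqslant l<L$, has its own block $x^v\in R^{2mD}$. Let $x^v_{k,h}$ be entry $h$ of register $k$ in this block. From now on, $x$ is the vector of all the blocks, and $Z$ is the set of such vectors with entries in $[-1,1]$.

Put $\nu=\sigma_{2m}/p$ and $w_{lk}=\nu^l\sigma_k$. In lexicographic order, these weights decrease by the factor 16 within a level $l$, and by the factor $16p$ from one level to the next. Their sum is at most $1/15$. Define

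$$B_ix=\sum_{l=0}^{L-1}\sum_{k=1}^{2m}w_{lk}\,\chi^{l+1}_k\,x^{i|l}_{k,h_{l+1}},\qquad\Phi(x)=\sum_{l=0}^{L-1}\nu^lE\,\phi(x^{i|l}),\qquad Q(x)=\sum_{l=0}^{L-1}\nu^lE\,Q_0(x^{i|l}),$$

and

$$Y_i(x)=B_ix+\eta\Phi(x).$$

On $Z$ we have $|B_ix|\leqslant1/15$, $Q\leqslant1/15$ and $|\Phi|\leqslant8$. By Lemma 3.1(i), $|\Delta^T\nabla^2\Phi(x)\Delta|\leqslant2KQ(\Delta)$ when the entries of $x$ lie in $(-2,2)$. Hence $\Phi+KQ$ is convex there. Only $\Phi$ depends on the keys.

LEMMA 3.2. *Let $\gamma=\eta\nu^L/512$. If $x\in Z$ and $\langle a_N,x^v_2\rangle\leqslant3/4$ at every internal node $v$, then some $x'\in Z$ satisfies*

$$\overline H(Y(x')-Y(x))\leqslant-\gamma^2/4.$$

*Proof.* Fix $\tau\in[1,M]^p$, and let $\tau_v$ be the mean of $\tau$ over the leaves below $v$. Walk down from the root, always choosing a child with the largest mean. The total increase is at most $M-1$. Hence some node $v\in\mathcal C^l$ satisfies $\max_c\tau_{vc}\leqslant\tau_v+(M-1)/L$.

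The numbers $\tau_{vc}-\tau_v$ have mean zero, so their mean absolute value is at most $2(M-1)/L$. Let $k$ and $\Delta$ be given by Lemma 3.1(ii) for the block $x^v$, and extend $\Delta$ by zero. Since $\chi_k$ has mean zero and $\|\Delta\|_\infty\leqslant2$,

$$E[\tau_iB_i\Delta]\leqslant|\mathcal C|^{-l}w_{lk}\frac{4(M-1)}{L}\leqslant|\mathcal C|^{-l}w_{lk}\frac{\eta}{512}.$$

On the other hand, $E\tau_i\geqslant1$ gives

$$\eta\,(E\tau_i)\,\nabla\Phi(x)^T\Delta\leqslant-|\mathcal C|^{-l}w_{lk}\frac{\eta}{256}.$$

As $|\mathcal C|^{-l}w_{lk}\geqslant\nu^L$, we conclude that $E[\tau_i\nabla Y_i(x)^T\Delta]\leqslant-\gamma$.

The last expression is bilinear in $\tau\in[1,M]^p$ and $\Delta\in Z-x$. By the minimax theorem, a single $\Delta\in Z-x$ satisfies the inequality for all $\tau$. Put $x'=x+(\gamma/2)\Delta\in Z$. Since $Q(\Delta)\leqslant1$ and $M\eta K\leqslant1$, Taylor's formula gives

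$$\overline H(Y(x')-Y(x))\leqslant-\gamma^2/2+M\eta K(\gamma/2)^2Q(\Delta)\leqslant-\gamma^2/4.\qquad\square$$

Thus the trade-offs accumulate over the $L$ levels. The next lemma shows that the departure from convexity does not: its constant is independent of $L$ and $m$.

LEMMA 3.3. *For $\Delta\in Z-Z$ and $s\in R$,*

$$Q(\Delta)\leqslant12\,E|B_i\Delta+s|.$$

*Proof.* Let $b=E|B_i\Delta+s|$, and let $b_l$ be the conditional mean of $|B_i\Delta+s|$ given $i|l$ and $h_{l+1}$. Then $Eb_l=b$ and $b_l\leqslant pb$.

Under the same conditioning, the mean of $\chi_k^{l+1}(B_i\Delta+s)$ is $w_{lk}\Delta^{i|l}_{k,h_{l+1}}$. Indeed, the earlier levels and $s$ are constant, the entries of $\chi^{l+1}$ are orthonormal with mean zero, and the later levels have mean zero given $i|(l+1)$. Therefore $w_{lk}|\Delta^{i|l}_{k,h_{l+1}}|\leqslant b_l$, and

$$Q(\Delta)=\sum_{l,k}w_{lk}\,E\big(\Delta^{i|l}_{k,h_{l+1}}\big)^2\leqslant\sum_{l,k}E\min\{4w_{lk},\,b_l^2/w_{lk}\}.$$

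By geometric summation, the terms with $w_{lk}\leqslant b$ contribute at most $5b$. Since $Eb_l^2\leqslant pb^2$, those with $w_{lk}\geqslant pb$ contribute at most $2b$.

The remaining terms all belong to a single level $l$, because the levels are separated by the factor $16p$. Splitting the sum for that level at $w_{lk}=b_l/2$ gives $\sum_k\min\{4w_{lk},b_l^2/w_{lk}\}\leqslant5b_l$, whose mean is $5b$. □

### 3.3. PASSAGE TO $\kappa$-CONVEX OBJECTIVES

The functions $Y_i$ need not be $\kappa$-convex. We now add variables that convexify the problem, and we charge each objective for the use of convex combinations.

Let $R_0$ be the least integer with $2^{-R_0}\leqslant\gamma^2/(16M)$, and put $\rho_0=2^{-R_0}$. Define

$$\Gamma(s)=(\cos2^ks,\ \sin2^ks)_{k=0}^{R_0},\qquad\omega(s)=\sum_{k=0}^{R_0}2^{-k}(1-\cos2^ks).$$

We need the estimates

$$\omega(s)\leqslant4|s|,\qquad\omega(s-s')\leqslant2\omega(s)+2\omega(s'),\qquad|s|\leqslant5\omega(s)+\rho_0\ \ \text{if }|s|\leqslant2.\tag{8}$$

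For the first, bound the $k$th term by $\min\{2^{1-k},2^{k-1}s^2\}$ and split the sum at $2^k|s|=2$. The second holds for each term, since $2(1-\cos s)$ is a squared chord length. For the third, if $|s|\geqslant\rho_0$, some $k$ has $1\leqslant2^k|s|\leqslant2$. That term is at least $(1-\cos1)|s|/2\geqslant|s|/5$.

For $t=(t^k)_{k=0}^{R_0}$ with $t^k\in R^2$, let

$$\Pi(t,s)=\sum_{k=0}^{R_0}2^{-k}\big(1-t^k\cdot(\cos2^ks,\sin2^ks)\big),\qquad\Pi^*(t,\lambda)=\sup_{s\in R}\{\Pi(t,s)-4|\lambda-s|\}.$$

The function $\Pi$ is affine in $t$, and $\Pi(\Gamma(s'),s)=\omega(s'-s)$. Hence $\Pi^*$ is finite, convex and 2-Lipschitz in $t$, and 4-Lipschitz in $\lambda$. Moreover, $\Pi^*\geqslant\Pi$, and (8) gives $\Pi^*(\Gamma(\lambda),\lambda)=0$.

Convolve $\Pi^*$ with a smooth probability density of sufficiently small support. This gives a $C^\infty$ function $P$ with the same convexity and Lipschitz properties, such that $|P-\Pi^*|\leqslant\rho_0$.

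The variable of our problem is $u=(x,q,(t_i)_{i\in\mathcal C^L})\in X=(-2,2)^n$. The feasible set is

$$S=\operatorname{conv}\Big\{\big(x,\ Q(x),\ (\Gamma(B_ix+s))_i\big):\ x\in Z,\ |s|\leqslant1/2\Big\}.$$

It is a compact subset of $X$ and does not depend on the keys. Let $r_i(u)$ be the root in $\lambda$ of

$$\Theta_i(u,\lambda)=B_ix+\eta\big(\Phi(x)+KQ(x)-Kq\big)+\delta P(t_i,\lambda)-\lambda.\tag{9}$$

This function is convex in $u$, and $1-4\delta\leqslant-\partial_\lambda\Theta_i\leqslant1+4\delta$. For $\kappa\leqslant2$, we have $1-4\delta\geqslant2/3$ and $(1+4\delta)/(1-4\delta)\leqslant\kappa$. By Lemma 2.1, each $r_i$ is $\kappa$-convex, and it is $C^\infty$ by the implicit function theorem. Lemma 3.1(i) and (9) also show that $\|\nabla r_i\|\leqslant C_1$ on $X$ for an absolute constant $C_1$.

LEMMA 3.4. *Let $u=(x,q,(t_i))\in S$, and suppose that $\langle a_N,x_2^v\rangle\leqslant3/4$ at every internal node $v$. Then some $u'\in S$ satisfies*

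$$\overline H(r(u')-r(u))\leqslant-\gamma^2/8.$$

*Proof.* The point $u$ is the mean of a generator of $S$ with finitely supported random parameters $(\tilde x,\tilde s)$. Let $(\tilde x',\tilde s')$ be an independent copy, and write $\mathbb E$ for expectation over these parameters. Put $\lambda_i=r_i(u)$ and

$$V=q-Q(x)=\tfrac12\,\mathbb E\,Q(\tilde x-\tilde x')\geqslant0,\qquad\pi_i=\Pi(t_i,\lambda_i)=\mathbb E\,\omega(B_i\tilde x+\tilde s-\lambda_i)\geqslant0.$$

The quantity $s_i=B_i(\tilde x-\tilde x')+\tilde s-\tilde s'$ has absolute value at most 2. By (8),

$$\mathbb E|s_i|\leqslant5\,\mathbb E\,\omega(s_i)+\rho_0\leqslant20\pi_i+\rho_0.$$

Lemma 3.3 now yields

$$V\leqslant120\,E\pi_i+6\rho_0.\tag{10}$$

From $\Theta_i(u,\lambda_i)=0$ and $P\geqslant\Pi-\rho_0$, we get

$$Y_i(x)-\lambda_i\leqslant\eta KV+\delta\rho_0-\delta\pi_i.$$

Using the monotonicity and sublinearity of $\overline H$, and then (10) and $M\eta K=\delta/120$, we obtain

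$$\overline H(Y(x)-r(u))\leqslant M\eta KV+M\delta\rho_0-\delta E\pi_i\leqslant M\rho_0.\tag{11}$$

Take $x'$ from Lemma 3.2. Let $u'$ be the generator of $S$ with parameters $x'$ and $s=\eta\Phi(x')$, which is admissible because $8\eta\leqslant1/2$. Its last components are $\Gamma(Y_i(x'))$, so $\Theta_i(u',Y_i(x'))\leqslant\delta\rho_0$. It follows that $r_i(u')\leqslant Y_i(x')+\rho_0$ for all $i$. Together with Lemma 3.2 and (11), this gives

$$\overline H(r(u')-r(u))\leqslant M\rho_0-\gamma^2/4+M\rho_0\leqslant-\gamma^2/8.\qquad\square$$

### 3.4. THE NUMBER OF QUERIES

*Proof of Theorem 3.1.* Choose the keys independently and uniformly. Consider an algorithm with at most $N-1$ queries, and fix its random choices. We may assume that it makes exactly $N-1$ queries in $X$ and returns a point of $S$, whatever answers it receives.

Run it against an auxiliary oracle that answers query $j$ with the objectives built from $\phi^{j-1}$ in place of $\phi$. Let $u_1,\dots,u_{N-1}$ be the queries and $u_N$ the output. Then $u_j$ depends only on $a_1,\dots,a_{j-1}$.

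For $j'\geqslant j$, the key $a_{j'}$ is independent of $u_j$. By Hoeffding's inequality, a given register of $u_j$ has correlation at least $1/4$ with $a_{j'}$ with probability at most $\exp(-D/128)$. Each point has at most $2mp$ registers. The probability that this happens for some register and some $j\leqslant j'\leqslant N$ is therefore at most

$$2mpN^2\exp(-D/128)\leqslant2m(1024m^2)^L\,4^m\exp(-2m),$$

which is less than $1/2$ for large $m$.

Outside this event, Lemma 3.1(iii) shows that every auxiliary answer is the true one, so the auxiliary run is the actual run. Every register of the output then has correlation less than $1/4$ with $a_N$, and Lemma 3.4 applies to it. Averaging over the algorithm's random choices, we find a choice of keys for which this happens with probability greater than $1/2$.

To normalize the problem, shrink the variables by the factor $4\sqrt n$ and divide the objectives by $4C_1\sqrt n$. This preserves $\kappa$-convexity. By Lemma 3.4, the output is not $(M,\varepsilon)$-efficient whenever

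$$\varepsilon<\varepsilon_m:=\frac{\gamma^2}{32C_1\sqrt n}.$$

For fixed $\kappa$ and $M$, we have $R_0=O(m)$, so $n$ and $p$ are polynomial in $m$. Since $\nu=2^{-8m}/p$,

$$\log_2(1/\varepsilon_m)=16Lm+O(\ln m).$$

Choose $m=\lfloor\log_2(1/\varepsilon)/(17L)\rfloor$. For sufficiently small $\varepsilon$, assertion (I) holds, $\varepsilon<\varepsilon_m$, and $N-1\geqslant\varepsilon^{-1/(18L)}$. Finally, (7) and $M\geqslant\kappa$ give, for an absolute constant $c_0>0$,

$$\frac1{18L}\geqslant c_0\,\frac{\kappa-1}{M(M-1)}\geqslant\frac{c_0}{M^2}\,\frac{\ln\kappa}{\ln M}.\qquad\square$$

The proof remains valid if a query at $u$ reveals all the functions $\Theta_i(\cdot,\lambda)$ in an arbitrarily small neighborhood of $u$. For ratios, this amounts to revealing the numerators and denominators there. Thus the contrast with Theorem 2.1 is not caused by the extra information allowed in that theorem.

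COROLLARY 3.1. *We have $e(\kappa,M)>0$ for all $\kappa>1$ and $M\geqslant1$, and (2) holds. In particular, for $1<\kappa^4\leqslant M\leqslant2$, the exponent $e(\kappa,M)$ lies between two absolute positive multiples of $\ln\kappa/\ln M$.*

*Proof.* By Theorem 3.1(I), any polynomial in $np$ is $\varepsilon^{-o(1)}$ on the hard family. This gives the lower bound in (2). The upper bound follows from Theorem 2.2, since $\Lambda\geqslant\ln M/(8\ln\kappa)$. Positivity extends to all parameters because $e(\kappa,M)$ is nondecreasing in $\kappa$ and nonincreasing in $M$. □

COROLLARY 3.2. *For every $\kappa>1$ and $M\geqslant1$, there is $c>0$ such that, for all sufficiently small $\varepsilon$, finding $u\in S$ and $\tau\in[1,M]^p$ that satisfy (4), with probability at least $1/2$, requires at least $\varepsilon^{-c}$ queries in the worst case. This holds for normalized $\kappa$-convex problems with $n$ and $p$ polynomial in $\ln(1/\varepsilon)$.*

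*Proof.* We may assume that $\kappa\leqslant2$. Apply Lemma 2.2, and then Theorem 3.1 with $\kappa^2M$ and $\kappa\varepsilon$ in place of $M$ and $\varepsilon$. □

## 4. Concluding Remarks

The efficiency condition of [11] uses only the positivity of the scale functions. For ratios, these functions have the special form $g_i(u)/g_i(x)$, and this form allows bounded trade-offs to be reached at logarithmic cost in the accuracy. Theorem 3.1 shows that no bound $\alpha_i\in[1/\kappa,\kappa]$ with $\kappa>1$ can take its place, however large a trade-off is accepted. This already happens for linear $F$ and $\rho=0$. By Theorem 2.3, the obstruction disappears for weak efficiency and, when $M>1$, for a fixed number of objectives.

Our bounds count oracle queries and make no claim about running time on explicitly given formulas. The upper bounds are proved only for the linear $F$ of Definition 1.1. The two sides of (2) have the same order when $M$ is bounded. For large $M$ they differ by a factor of order $M^2$, and we have not determined the true dependence on $M$ in that range.
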